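\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Usf}{\mathsf{U}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\rsf}{\mathsf{r}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rwf}{\Rsf_{\rm wf}}
\newcommand{\Rfw}{\Rsf^\star_{\rm fw}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

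\title{Hotplug Coded Caching:\\ How Much of the Cache Must Be Coded?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hotplug coded caching, $K$ users with caches of size $M$ are served from $N$ files, and only $A$ of them, not known at placement time, take part in the delivery. Tuninetti recently showed that offline users raise the load of uncoded placement, and that coded placement removes this penalty. We ask how much of the cache has to be coded. Requiring a part of size $U\leq M$ of every cache to be uncoded, we show that:
(i) A load given by a water-filling formula is achievable for all parameters.
(ii) For $N\geq A$, this load is optimal among file-wise placements, which encode each file separately, linearly or not. For $N\geq A(A+1)/2$, it is optimal among all placements if the water level is at most $1$ or at least $\lceil A/2\rceil-1$; this covers every $K$, $M$ and $U$ when $A\leq4$.
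For $N\geq A$ and file-wise placement, it follows that:
(a) at $M=Nt/A$, with integer $0<t<A$, there is no penalty if and only if $U\leq AM/K$;
(b) learning the active set before filling the coded part does not lower the load; and
(c) as $A\to\infty$ with $M/N\in(0,1)$ and $A/K<1$ fixed, coding a fraction of order $1/\sqrt A$ of the cache removes all but any fixed fraction of the penalty.
\end{abstract}

\section{Introduction}
Coded caching uses the memories of the users to create multicast opportunities on a shared link. The scheme of Maddah-Ali and Niesen (MAN)~\cite{MAN} stores file symbols as they are and codes only in the delivery. With the refined delivery of Yu, Maddah-Ali and Avestimehr (YMA), it is optimal under uncoded placement~\cite{WTP,YMA}. Among all placements, it is optimal to within a factor of about two, and exactly optimal on part of the memory range when the library is large~\cite{YMAfactor2}.

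In the \emph{hotplug} model of Ma and Tuninetti~\cite{MT2022,MT2024}, $\Ksf$ caches are filled, and the server learns only afterwards which $\Asf$ users it has to serve. Tuninetti~\cite{T1} found the optimal hotplug load under uncoded placement. At intermediate memory sizes, it exceeds the YMA load of a classical system with $\Asf$ users. That classical load is nevertheless achievable for every $\Ksf$ by a coded placement, based on Reed--Solomon codes for small caches~\cite{MT2022,T1} and on Reed--Muller codes in general~\cite{T2}.

These results say that coding is needed, but not how much of it. The amount matters in this model: an offline user receives nothing from the server, and can read only those file symbols that its cache holds uncoded. We therefore require that a part of size $\Usf$ of each cache of size $\Msf$ be uncoded, and ask for the optimal load as a function of $(\Msf,\Usf)$. The results above concern the two ends, $\Usf=\Msf$ and $\Usf=0$.

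We are not aware of earlier work on this constraint. Zhang and Tian~\cite{ZT} connect uncoded and coded placement schemes in the classical model, and~\cite{WU,RMM} improve decentralized caching by coding within each file. None of these prescribes the amount of uncoded content.

\subsection{Main Contributions}
\emph{(1) Water-filling scheme.} Under the MAN placement for $\Ksf$ users, the number $J$ of \emph{active} users that hold a symbol varies from symbol to symbol, and this spread causes the penalty. We add coded content to the caches so that, for every active set and after a change of basis in each file, $J$ is raised to $\max(J,\tau)$, for any chosen water level $\tau$ (Theorem~\ref{thm:ach}). This takes no more memory than it would if the active set were known.

\emph{(2) Converse.} We prove a lower bound that charges for every symbol held uncoded by too many active users, although the rest of the caches may be coded nonlinearly (Theorem~\ref{thm:conv}). It adds a genie to the converse arguments of~\cite{YMAfactor2}.

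\emph{(3) Exact tradeoff.} The two bounds meet for all $\Ksf$, $\Msf$ and $\Usf$ if there are $\Nsf\geq\Asf$ files and each is encoded separately. If $\Nsf\geq\Asf(\Asf+1)/2$, they meet without this restriction when $\tau\leq1$ or $\tau\geq\lceil\Asf/2\rceil-1$, and thus always when $\Asf\leq4$ (Theorem~\ref{thm:opt}). In the first setting, removing the whole penalty at an interior MAN point requires coding a fraction $1-\Asf/\Ksf$ of the cache (Corollary~\ref{cor:threshold}), while for large $\Asf$ a fraction of order $1/\sqrt\Asf$ removes most of it (Corollary~\ref{cor:scaling}).

\subsection{Notation}
System parameters are in sans-serif. We write $[a:b]:=\{a,\ldots,b\}$, $[b]:=[1:b]$ and $x^+:=\max(x,0)$. A binomial coefficient $\binom ab$ is zero if $b>a$. For indexed variables, $X_{\leq i}:=(X_1,\ldots,X_i)$, and $X_{<i}$, $X_{\geq i}$ are defined in the same way.

\section{Problem Setting}
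\label{sec:model}
We use the $(\Asf,\Ksf,\Nsf)$ hotplug model of~\cite{MT2022,T1}. The files $F_1,\ldots,F_\Nsf$ are independent and uniform on $\FF_\qsf^\Bsf$, and entropies are measured in files. The cache $Z_k$ of user $k\in[\Ksf]$ is a function of the files, with $H(Z_k)\leq\Msf$. For each set $\Ic\subseteq[\Ksf]$ of $\Asf$ active users and each demand $(d_k:k\in\Ic)$, both known to everyone at delivery time, the server sends a function $X$ of the files such that
\begin{align}
H(X)\leq\Rsf,\qquad H(F_{d_k}|X,Z_k)=0,\quad\forall k\in\Ic.
\end{align}

\paragraph*{Uncoded memory} A scheme has uncoded memory $\Usf$ if, for every user $k$, there is a fixed set $\Uc_k\subseteq[\Nsf]\times[\Bsf]$ of at least $\Usf\Bsf$ file symbols whose values are determined by $Z_k$. We say that user $k$ \emph{holds} these symbols. For $\Usf=0$ this is no constraint, and a scheme with $\Usf=\Msf$ has uncoded placement. For $0\leq\Usf\leq\Msf\leq\Nsf$, let $\Rsf^\star(\Msf,\Usf)$ be the least $\Rsf$ such that $(\Msf,\Usf,\Rsf)$ is in the closure of the set of triples attained over all $\qsf$ and $\Bsf$.

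\paragraph*{File-wise placement} A placement is \emph{file-wise} if $Z_k=(Z_{k,1},\ldots,Z_{k,\Nsf})$, where $Z_{k,m}$ is an arbitrary function of $F_m$. The delivery is unrestricted. The optimal load in this class is $\Rfw(\Msf,\Usf)\geq\Rsf^\star(\Msf,\Usf)$.

Throughout, $\mu:=\Msf/\Nsf$, $\lambda:=\Usf/\Nsf$ and $\rsf:=\min(\Asf,\Nsf)$.

\section{Known Results}
\label{sec:prior}

\subsection{YMA scheme~\cite{YMA} for classical coded caching}
The MAN placement with parameter $j$ has one subfile of each file for every set of $j$ users, cached by exactly those users. With $\Asf$ users it has memory $\Nsf j/\Asf$, and the YMA load is
\begin{align}
c_j:=\frac{\binom{\Asf}{j+1}-\binom{\Asf-\rsf}{j+1}}{\binom\Asf j}
=\sum_{i\in[\rsf]}\frac{\binom{\Asf-j}{i}}{\binom\Asf i},\quad j\in[0:\Asf].
\label{eq:c}
\end{align}
By the second expression, $(c_j)$ is convex and non-increasing. By the first, $c_j=\frac{\Asf-j}{j+1}$ for $j\geq\Asf-\rsf$. We write $\hat c$ for the piecewise linear interpolation of $(c_j)$.

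\subsection{Uncoded~\cite{T1} and coded~\cite{T2} placement for hotplug}
Let $\Sc$ be a random subset of $[\Ksf]$ whose size is $\lfloor\Ksf\lambda\rfloor$ or $\lceil\Ksf\lambda\rceil$, with mean $\Ksf\lambda$, and which is uniform given its size. Let
\begin{align}
J:=|\Sc\cap[\Asf]|,\qquad\text{so that}\quad\EE J=\Asf\lambda.
\label{eq:J}
\end{align}
Thus $J$ counts the active users that hold a random symbol under the MAN placement for $\Ksf$ users with memory $\Usf$. In this notation, \cite[Theorem~1]{T1} states that the optimal load under uncoded placement ($\Usf=\Msf$) is $\EE c_J$, attained by the YMA+ scheme of~\cite{MT2022}. For $\Usf=0$, the load $\hat c(\Asf\mu)$ is achievable for every $\Ksf$~\cite{T2}. The penalty of offline users is therefore the gap in Jensen's inequality $\EE c_J\geq\hat c(\EE J)$.

\subsection{Converse bounds~\cite{YMAfactor2} for classical coded caching}
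For $\Asf$ users and arbitrary placement, $\hat c(\Asf\mu)$ is optimal for $\Asf\mu\leq1$ if $\Nsf\geq\Asf(\Asf+1)/2$~\cite[Theorem~2]{YMAfactor2}. It is also optimal for $\Asf\mu\in[n-1,n]$, $n\in[\Asf]$, if
\begin{align}
(\Asf-n)\Big\lceil\frac{2\Nsf}{\Asf+1}\Big\rceil<\Nsf,
\label{eq:cond}
\end{align}
see~\cite[Theorem~4 and Remarks~9 and~10]{YMAfactor2}. These bounds apply to the hotplug model, but depend on neither $\Usf$ nor $\Ksf$.

\section{Main Results}
\label{sec:main}
This section gives the statements and the ideas behind them. Complete proofs are in the Appendix.

\subsection{Water-filling scheme}
With $J$ as in~\eqref{eq:J}, define the \emph{water level} $\tau$ as the smallest number in $[0,\Asf]$ such that
\begin{align}
\EE\max(J,\tau)=\Asf\mu,
\label{eq:level}
\end{align}
and the \emph{water-filling load} as
\begin{align}
\Rwf(\Msf,\Usf):=\EE\,\hat c\big(\max(J,\tau)\big).
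\label{eq:wf}
\end{align}
The left side of~\eqref{eq:level} is continuous and non-decreasing in $\tau$, from $\Asf\lambda$ to $\Asf$. Hence a solution exists, and all solutions give the same variable $\max(J,\tau)$. The load~\eqref{eq:wf} is $\EE c_J$ for $\Usf=\Msf$, and $\hat c(\Asf\mu)$ for $\Usf=0$.

\begin{thm}[Achievability]
\label{thm:ach}
Let $u=\Ksf\lambda\in[0:\Ksf]$ and $\tau\in[0:\Asf]$ be integers, $\qsf>\Ksf$ a prime, and $\Bsf=\binom\Ksf u\binom\Asf\tau$. There is a linear file-wise placement such that:
\\
(I) the caches contain, uncoded, the MAN placement for $\Ksf$ users with parameter $u$;
\\
(II) for every active set there is an invertible linear map on each file after which the active caches are uncoded, with a fraction $\Pr(J=j)$ of each file under the MAN placement for $\Asf$ users with parameter $\max(j,\tau)$, for every $j$.

Consequently, for all $(\Asf,\Ksf,\Nsf)$ and $0\leq\Usf\leq\Msf\leq\Nsf$,
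\begin{align}
\Rsf^\star(\Msf,\Usf)\leq\Rfw(\Msf,\Usf)\leq\Rwf(\Msf,\Usf).
\label{eq:ach}
\end{align}
\end{thm}
{\it Proof Sketch:}
Index the MAN subfiles by the standard basis of the exterior power $\bigwedge^u\FF_\qsf^\Ksf$. A Reed--Solomon code $C$ of codimension $\Asf$, with complement $W$, splits this space into the layers $\bigwedge^jW\otimes\bigwedge^{u-j}C$. For every active set, layer $j$ plays the role of the symbols held by $j$ active users, up to a triangular change of basis. We take $\binom\Asf\tau$ copies, indexed by $\bigwedge^\tau W'$ for a copy $W'$ of $W$, and raise each layer $j<\tau$ by an isomorphism
$\bigwedge^jW\otimes\bigwedge^\tau W'\to\bigwedge^\tau W\otimes\bigwedge^jW'$.
These isomorphisms are powers of one operator, which makes them compatible with the triangular terms.
\hfill$\square$

\begin{rem}
Storing a linear functional on subspaces of an exterior power is an idea from regenerating codes~\cite{EM,DLW,DW}, and~\cite{DLW} also couples exterior powers of different degrees. For $u=0$ our placement consists of copies of the subspaces $w_k\wedge\bigwedge^{\tau-1}W$, of the kind used in~\cite{DW}, and it gives the same points as the embedding of YMA in~\cite{T2}. What is new is that (I) and (II) hold together.
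\end{rem}

\subsection{Converse with uncoded memory}
For $n\in[\Asf]$, let $L_n$ be the affine function that agrees with $\hat c$ on $[n-1,n]$, and let
\begin{align}
\psi_n(j):=\begin{cases}c_j-L_n(j),& j\geq n,\\0,&j<n.\end{cases}
\end{align}
If $\Nsf>\Asf-n$, then $c_j=\frac{\Asf-j}{j+1}$ for $j\geq n-1$, and so
\begin{align}
L_n(x)&=\frac{(\Asf+1)(2n-x)}{n(n+1)}-1,\label{eq:L}\\
\psi_n(j)&=\frac{(\Asf+1)(j-n)(j-n+1)}{n(n+1)(j+1)},\quad j\geq n.\label{eq:psi}
\end{align}

\begin{thm}[Converse]
\label{thm:conv}
Let $n\in[\Asf]$. The bound
\begin{align}
\Rsf\geq L_n(\Asf\mu)+\EE\,\psi_n(J)
\label{eq:conv}
\end{align}
holds for the following schemes with parameters $(\Msf,\Usf,\Rsf)$:
\\
(I) all file-wise schemes, if $n=1$ or $\Nsf>\Asf-n$;
\\
(II) all schemes, if $n=1$ and $\Nsf\geq\Asf(\Asf+1)/2$, or if~\eqref{eq:cond} holds.
\end{thm}
{\it Proof Sketch:}
The term $L_n(\Asf\mu)$ comes from the arguments of~\cite{YMAfactor2}. In the main case, the active users are ordered, and $\Asf-n$ groups of files are requested by a sliding window of users. We let a genie reveal a symbol of group $i$ exactly when more than $n$ of the first $n+i$ users hold it. If $h$ of them hold it, the inequality improves by $h-n$ symbols. Averaged over all orderings, this improvement equals the gap $\psi_n$ between $(c_j)$ and its supporting line. By convexity, the MAN placement minimizes the resulting term among all choices of the uncoded symbols.
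\hfill$\square$

\subsection{Optimality of water-filling}
\begin{thm}[Exact tradeoff]
\label{thm:opt}
Let $\Ksf\geq\Asf$ and $0\leq\Usf\leq\Msf\leq\Nsf$, and let $\tau$ be the water level.
\\
(I) $\Rfw(\Msf,\Usf)=\Rwf(\Msf,\Usf)$ if $\Nsf\geq\Asf$, and more generally if $\Nsf\geq\Asf-\lfloor\tau\rfloor$ or $\tau\leq1$.
\\
(II) $\Rsf^\star(\Msf,\Usf)=\Rwf(\Msf,\Usf)$ if $\Nsf\geq\Asf(\Asf+1)/2$ and either $\tau\leq1$ or $\tau\geq\lceil\Asf/2\rceil-1$. For $\Asf\leq4$ the condition on $\tau$ always holds.
\end{thm}

\begin{rem}
For $\Usf=\Msf$ we have $\tau=0$, and (I) is~\cite[Theorem~1]{T1}. For $\Usf=0$, the theorem follows from~\cite{T2} and the arguments of~\cite{YMAfactor2}. Our contribution is the range $0<\Usf<\Msf$. Removing the condition on $\tau$ from (II) would, at $\Usf=0$ and $\Ksf=\Asf$, prove that MAN is optimal in the classical model with a large library. We do not prove this.
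\end{rem}

\begin{cor}[Removing the whole penalty]
\label{cor:threshold}
Let $\Nsf\geq\Asf$, $t\in[\Asf-1]$ and $\Msf=\Nsf t/\Asf$. Then
\begin{align}
\Rfw(\Msf,\Usf)=\frac{\Asf-t}{t+1}\quad\Longleftrightarrow\quad\Usf\leq\frac\Asf\Ksf\,\Msf.
\end{align}
The same holds for $\Rsf^\star$ if $\Nsf\geq\Asf(\Asf+1)/2$ and either $t=1$ or $t\geq\Asf/2$.
\end{cor}

At these points, the optimal load therefore depends on $\Ksf$ for every $\Usf>0$, however small.

\begin{cor}[The coded part does not need the active set]
\label{cor:genie}
Suppose that only the sets $\Uc_k$ are fixed in advance, and that the rest of each cache is filled after the active set, but not the demand, is revealed. Theorem~\ref{thm:opt} holds unchanged in this model.
\end{cor}

\begin{cor}[Removing most of the penalty]
\label{cor:scaling}
Fix $\mu\in(0,1)$ and $\nu>0$. Let $\Asf\to\infty$ with $\Nsf\geq\Asf$ and $\Asf/\Ksf\to\rho\in[0,1)$, and let
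\begin{align}
\frac{\Msf-\Usf}{\Nsf}=\nu\sqrt{\frac{\mu(1-\mu)(1-\rho)}{\Asf}}.
\end{align}
Let $\xi$ be standard normal and let $z$ solve $\EE(z-\xi)^+=\nu$. Then
\begin{align}
\frac{\Rfw(\Msf,\Usf)-\Rfw(\Msf,0)}{\Rfw(\Msf,\Msf)-\Rfw(\Msf,0)}\longrightarrow\Var\big[\max(\xi,z)\big].
\label{eq:scaling}
\end{align}
\end{cor}

The limit in~\eqref{eq:scaling} is the fraction of the penalty that remains. It tends to $1$ as $\nu\to0$ and to $0$ as $\nu\to\infty$. For $z=0,1,2$, that is, $\nu\approx0.40,\,1.08,\,2.01$, it is about $0.34$, $0.068$ and $0.006$.

\section{Examples}
\label{sec:examples}

\paragraph{Case $\Asf=2$, $\Ksf=3$} Take $u=\tau=1$. Each file has six symbols $a_{k,b}$, $k\in[3]$, $b\in[2]$; let $p_b:=a_{1,b}+a_{2,b}+a_{3,b}$. Up to signs, Theorem~\ref{thm:ach} gives user $k$ the symbols $a_{k,1},a_{k,2}$ and the $k$-th of $p_1$, $p_2$, $p_1+p_2$. Any two users together know $p_1,p_2$, and hence the file. They thus cache complementary halves of it, and the load is $\frac12$ at $(\Msf,\Usf)=(\frac\Nsf2,\frac\Nsf3)$. For $\Nsf\geq2$, uncoded placement with the same memory has load $\frac23$.

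\paragraph{Case $\Asf=3$, $\Nsf\geq6$} Let $\pi_i:=\Pr([i]\subseteq\Sc)$. This is $\binom ui/\binom\Ksf i$ for integer $u=\Ksf\lambda$, and tends to $\lambda^i$ as $\Ksf\to\infty$. All bounds~\eqref{eq:conv} hold for every scheme, and one of them is tight, so
\begin{multline*}
\Rsf^\star(\Msf,\Usf)=\max\Big\{3-6\mu+4\pi_2-\pi_3,\\
\tfrac53-2\mu+\tfrac13\pi_3,\ 1-\mu\Big\}.
\end{multline*}

\paragraph{Case $\Asf=4$, $\Nsf\geq10$} In the same way,
\begin{multline*}
\Rsf^\star(\Msf,\Usf)=\max\Big\{4-10\mu+10\pi_2-5\pi_3+\pi_4,\\
\tfrac{7-10\mu+5\pi_3-2\pi_4}{3},\ \tfrac{9-10\mu+\pi_4}{6},\ 1-\mu\Big\}.
\end{multline*}
For $\Ksf=8$ and $\Msf=\Nsf/2$, the optimal load is $\frac23$ for $\Usf/\Msf\leq\frac12$. Beyond that it is piecewise linear in $\Usf/\Msf$, through
\[
\big(\tfrac12,\tfrac23\big),\quad\big(\tfrac34,\tfrac{39}{56}\big),\quad\big(\tfrac{123}{124},\tfrac{1343}{1736}\big),\quad\big(1,\tfrac45\big).
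\]
Coding a quarter of the cache removes about $78\%$ of the penalty, and coding less than $1\%$ removes about $20\%$.

\section{Conclusions}
\label{sec:conclusion}
When part of each cache must stay uncoded, the coded part can raise the least replicated content to a common level, simultaneously for all active sets. The resulting load is optimal among file-wise placements for $\Nsf\geq\Asf$, and among all placements under the conditions of Theorem~\ref{thm:opt}(II). We leave open the file-wise tradeoff for $1<\tau<\Asf-\Nsf$, and the unrestricted tradeoff where Theorem~\ref{thm:conv}(II) gives no matching bound. Our results also do not decide the question of~\cite{MT2022,T1}, whether $\Rsf^\star(\Msf,0)$ is always independent of $\Ksf$.

\appendix[Proofs]

\subsection{Proof of Theorem~\ref{thm:ach}}
We identify each file with a linear functional on a space $V_0$ of dimension $\Bsf$. Its symbols are its values on a basis, chosen in Lemma~\ref{lem:uncoded}. User $k$ caches the restriction of every file to a subspace $\Zc_k\subseteq V_0$.

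\emph{The algebra.} Let $x_1,\ldots,x_\Ksf$ be the standard basis of $\FF_\qsf^\Ksf$, let $W$ be the span of $x_1,\ldots,x_\Asf$, and let $C$ be a $[\Ksf,\Ksf-\Asf]$ Reed--Solomon code ($C=0$ if $\Ksf=\Asf$). No nonzero codeword has weight at most $\Asf$. Hence $\FF_\qsf^\Ksf=W\oplus C$, and if $w_k$ is the $W$-component of $x_k$, any $\Asf$ of the vectors $w_k$ form a basis of $W$.

Let $W'$ be a copy of $W$, and let $\Lambda$ be the exterior algebra of $W\oplus W'\oplus C$, with its product written as juxtaposition. Let $\Lambda_{a,b,i}$ be the part of degree $a$ in $W$, $b$ in $W'$ and $i$ in $C$; it is zero if an index is out of range. Let $\theta$ be the derivation of $\Lambda$, so that $\theta(vv')=\theta(v)v'+v\theta(v')$, that sends each vector of $W'$ to its copy in $W$ and vanishes on $W\oplus C$. It maps $\Lambda_{a,b,i}$ to $\Lambda_{a+1,b-1,i}$ and commutes with multiplication by vectors of $W\oplus C$. We need the following standard fact.

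\begin{lem}
\label{lem:lef}
For $0\leq j\leq\tau$, the map $\theta^{\tau-j}:\Lambda_{j,\tau,0}\to\Lambda_{\tau,j,0}$ is bijective.
\end{lem}
\begin{proof}
Define $\theta'$ like $\theta$, with $W$ and $W'$ exchanged. Both have integer matrices in the monomial basis, which we first view over $\mathbb C$. The commutator $[\theta,\theta']$ acts on $\Lambda_{a,b,0}$ as $a-b$. Thus $\bigoplus_{a+b=j+\tau}\Lambda_{a,b,0}$ is a representation of $\mathfrak{sl}_2$. Our source and target are its weight spaces of weights $-m$ and $m$, where $m:=\tau-j$.

The representation is a direct sum of irreducible ones, with highest weights $d\leq j+\tau$. Each has a basis $v_0,\ldots,v_d$, where $v_a$ has weight $2a-d$, $\theta v_{a-1}=v_a$ and $\theta'v_a=a(d+1-a)v_{a-1}$~\cite[\S11.1]{FH}. So every eigenvalue of $(\theta')^m\theta^m$ on the source has the form
\[
\prod_{a=(d-m)/2+1}^{(d+m)/2}a(d+1-a),\qquad d\geq m.
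\]
All factors $a$ and $d+1-a$ are integers between $1$ and $(d+m)/2\leq\tau<\qsf$. Hence the determinant of $(\theta')^m\theta^m$ is not divisible by $\qsf$, and $\theta^m$ is injective over $\FF_\qsf$. Source and target have the same dimension.
\end{proof}

\emph{The operators.} Let $\Theta$ act on $\Lambda_{a,b,i}$ as the identity if $i<u-\tau$, and as $\theta$ if $i\geq u-\tau$. For $x=w+\gamma$, with $w\in W$ and $\gamma\in C$, define
\begin{align}
T_xv:=wv+\gamma\,\Theta(v),\qquad v\in\Lambda.
\label{eq:T}
\end{align}
We have $\Theta(wv)=w\Theta(v)$, and $\Theta(\gamma v')$ is a multiple of $\gamma$ for every $v'$. Since $w^2=\gamma^2=0$,
\[
T_x^2v=(w\gamma+\gamma w)\Theta(v)+\gamma\,\Theta\big(\gamma\,\Theta(v)\big)=0.
\]
As $T_x$ is linear in $x$, the operators $T_x$ anticommute, and $x\mapsto T_x$ extends to an action $y\mapsto T_y$ of the exterior algebra of $\FF_\qsf^\Ksf$. For $S=\{k_1<\cdots<k_a\}$, write $T_S:=T_{x_{k_1}}\cdots T_{x_{k_a}}$ and $w_S:=w_{k_1}\cdots w_{k_a}$.

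\emph{Placement.} Let $\ell_j:=\max(j,\tau)$, and for $d\geq0$ let
\begin{align}
V_d:=\bigoplus_{j=0}^{u}\Lambda_{\ell_j-d,\ \min(j,\tau),\ u-j},\qquad\Zc_k:=T_{x_k}V_1.
\end{align}
We check that $T_xV_d\subseteq V_{d-1}$ for $d\geq1$, so that $\Zc_k\subseteq V_0$. The first term of~\eqref{eq:T} maps summand $j$ of $V_d$ to summand $j$ of $V_{d-1}$. The second maps it to $\Lambda_{j-d,\tau,u-j+1}$ if $j>\tau$, and to $\Lambda_{\tau-d+1,j-1,u-j+1}$ if $j\leq\tau$. In both cases this is summand $j-1$ of $V_{d-1}$, or zero if $j=0$.

Fix a basis $\Bc_j$ of $\Lambda_{0,\min(j,\tau),u-j}\subseteq V_{\ell_j}$ for each $j\in[0:u]$.

\begin{lem}[The active caches]
\label{lem:active}
For every active set $\Ic$, the vectors $T_Sb$, with $j\in[0:u]$, $b\in\Bc_j$, $S\subseteq\Ic$ and $|S|=\ell_j$, form a basis of $V_0$. For $k\in\Ic$, those with $k\in S$ form a basis of $\Zc_k$.
\end{lem}
\begin{proof}
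Since $(w_k)_{k\in\Ic}$ is a basis of $W$, the vectors $w_Sb$ with $b\in\Bc_j$, $S\subseteq\Ic$ and $|S|=\ell_j-d$ form a basis of $V_d$. By~\eqref{eq:T}, $T_Sb-w_Sb$ is a sum of terms of $V_d$ whose degree in $C$ exceeds that of $b$. By triangularity, the corresponding vectors $T_Sb$ also form a basis of $V_d$. The case $d=0$ is the first claim. For the second, apply $T_{x_k}$ to the basis of $V_1$: the vector $T_{x_k}T_Sb$ is zero if $k\in S$, and $\pm T_{S\cup\{k\}}b$ otherwise.
\end{proof}

The number of basis vectors of $V_0$ with index $j$ is
\[
\binom{\Asf}{\ell_j}|\Bc_j|=\binom\Asf\tau\binom\Asf j\binom{\Ksf-\Asf}{u-j}=\Bsf\Pr(J=j).
\]
Thus $\dim V_0=\Bsf$. For each $b\in\Bc_j$, the values $F_m(T_Sb)$ are the subfiles of a MAN placement on $\Ic$ with parameter $\ell_j$. This proves (II).

For $p\in\Lambda_{0,\tau,0}$, let $\tilde p:=\theta^{(\tau-u)^+}p$. This vector lies in summand $j=u$ of $V_u$.

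\begin{lem}[The uncoded symbols]
\label{lem:uncoded}
The vectors $T_S\tilde p$, with $S\subseteq[\Ksf]$, $|S|=u$, and $p$ in a basis of $\Lambda_{0,\tau,0}$, form a basis of $V_0$. Moreover, $T_S\tilde p\in\Zc_k$ for every $k\in S$.
\end{lem}
\begin{proof}
We must show that $y\otimes p\mapsto T_y\tilde p$ is a bijection from $\bigwedge^u\FF_\qsf^\Ksf\otimes\Lambda_{0,\tau,0}$ to $V_0$. The space $\bigwedge^u\FF_\qsf^\Ksf$ is the direct sum over $j$ of the spans of the products $y=\omega\eta$, with $\omega\in\bigwedge^jW$ and $\eta\in\bigwedge^{u-j}C$. When $T_\eta$ acts on $\tilde p$, the operator $\Theta$ is applied once at each degree $i=0,\ldots,u-j-1$ in $C$. It equals $\theta$ in $(\tau-j)^+$ of these steps if $u\geq\tau$, and in all $u-j$ of them if $u<\tau$. In either case,
\[
T_y\tilde p=\omega\,\eta\,\theta^{(\tau-j)^+}(p)=\pm\,\theta^{(\tau-j)^+}(\omega p)\,\eta,
\]
with a sign that depends only on $j$. This maps the $j$-th part of the domain bijectively onto summand $j$ of $V_0$: directly if $j\geq\tau$, and by Lemma~\ref{lem:lef} if $j<\tau$. Finally, for $k\in S$ we have $T_S\tilde p=\pm T_{x_k}T_{S\setminus\{k\}}\tilde p\in T_{x_k}V_1$.
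\end{proof}

We take the values $F_m(T_S\tilde p)$ as the symbols of file $m$. Those with a given $S$ form a subfile held by all users in $S$, which proves (I). By (I) and (II), the placement has $\Usf=\Nsf u/\Ksf$ and $\Msf=\frac\Nsf\Asf\EE\max(J,\tau)$.

\emph{Delivery.} The server runs YMA on each MAN placement in (II). In odd characteristic this needs signs, as in~\cite{WSJTC}; we recall why the load is unchanged. For a MAN placement with parameter $\ell$, view the subfiles of file $m$ as the coordinates of $f_m\in\bigwedge^\ell\FF_\qsf^\Ic$, and send
$X=\sum_{k\in\Ic}x_k\wedge f_{d_k}$.
The coordinate of $X$ at a set $S$ of size $\ell+1$ is $\sum_{k\in S}\pm f_{d_k,S\setminus\{k\}}$, and user $k\in S$ caches every term but its own. So all users decode. Also $X=\sum_my_m\wedge f_m$, where $y_m:=\sum_{k:d_k=m}x_k$, and at most $\rsf$ of the $y_m$ are nonzero. Hence $X$ lies in a subspace, determined by the demand, of dimension at most $\binom{\Asf}{\ell+1}-\binom{\Asf-\rsf}{\ell+1}=\binom\Asf\ell c_\ell$.

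Each active user thus learns its file on a basis of $V_0$, and the load is $\EE c_{\max(J,\tau)}$.

\emph{Memory sharing.} The distribution of $J$ is affine in $\Ksf\lambda$ between consecutive integers. For integer $j$, both $\max(j,\tau)$ and $\hat c(\max(j,\tau))$ are affine in $\tau$ between consecutive integers. Sharing among the at most four neighboring integer pairs $(u,\tau)$, with product weights, gives~\eqref{eq:ach}.

\subsection{Proof of Theorem~\ref{thm:conv}}
Fix a scheme. For a symbol $e\in[\Nsf]\times[\Bsf]$, let $S_e:=\{k:e\in\Uc_k\}$. Let $J':=|S_e\cap\Ic|$, where $e$ and the active set $\Ic$ are uniform and independent. By the next lemma, it suffices to prove
\begin{align}
\Rsf\geq L_n(\Asf\mu)+\EE\,\psi_n(J').
\label{eq:goal}
\end{align}

\begin{lem}
\label{lem:convex}
$\EE\,\psi_n(J')\geq\EE\,\psi_n(J)$.
\end{lem}
\begin{proof}
The sequence $c_j-L_n(j)$ is convex and vanishes at $n-1$ and $n$, so $\psi_n$ is convex and non-decreasing. Let $\Psi(v):=\EE\,\psi_n(|[v]\cap\Ic|)$, $v\in[0:\Ksf]$. Conditioning on $v+1\in\Ic$ gives
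\[
\Psi(v+1)-\Psi(v)=\tfrac\Asf\Ksf\,\EE\big[\psi_n(J_v+1)-\psi_n(J_v)\big],
\]
where $J_v:=|[v]\cap\Ic'|$ and $\Ic'$ is a uniform $(\Asf-1)$-subset of $[\Ksf-1]$. Since $J_v$ is non-decreasing in $v$, $\Psi$ is convex and non-decreasing. The mean of $|S_e|$ is at least $\Ksf\lambda$. By Jensen's inequality, $\EE\,\psi_n(J')=\EE\,\Psi(|S_e|)$ is at least the linear interpolation of $\Psi$ at $\Ksf\lambda$, which is $\EE\,\psi_n(J)$.
\end{proof}

From now on we choose an active set, label its users $1,\ldots,\Asf$ in some order, and label the files in some order. We regard $S_e$ as the set of labels of the active users that hold $e$. The operator $\avg$ denotes the uniform average over all these choices.

\smallskip\noindent\textbf{Case 1: a file-wise scheme with $\Nsf>\Asf-n$, or any scheme under~\eqref{eq:cond}.}
Steps 1 and 4 follow the argument for~\cite[Theorem~4]{YMAfactor2}. The genie and Steps 2 and 3 are the addition.

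Let $s:=\Asf-n$. Let $\alpha:=1$ in the file-wise case, and $\alpha:=\lceil2\Nsf/(\Asf+1)\rceil$ otherwise. Then $\beta:=\Nsf-\alpha s\geq1$. Let $D:=F_{\leq\beta}$, split the other files into consecutive groups $G_1,\ldots,G_s$ of $\alpha$ files, and let $G:=G_{\leq s}$. The genie reveals $\Gamma:=(\Gamma_1,\ldots,\Gamma_s)$, where $\Gamma_i$ consists of the symbols $e$ of $G_i$ with
\begin{align}
|S_e\cap[n+i]|>n.
\label{eq:genie}
\end{align}
Put $O:=(D,\Gamma)$.

For $j\in[n]$, let $Y_j$ consist of $\alpha$ transmissions. In the $a$-th one, user $j+i$ requests the $a$-th file of $G_i$, for each $i\in[s]$, and all other users request $F_1$. Thus $(Y_j,Z_{j+i})$ determines $G_i$, and user $j$ requests $F_1$ in all transmissions of $Y_{\geq j}=(Y_j,\ldots,Y_n)$.

\emph{Step 1: telescoping.} Let $Y_{\geq n+1}$ be empty, and put
\[
\zeta(j,i):=H(Z_{j+i}|Y_{\geq j},G_{\leq i},O).
\]
For $j\in[n]$ and $i\in[s]$,
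\begin{align*}
H(G_i|Y_{\geq j},G_{<i},O)&=I(G_i;Z_{j+i}|Y_{\geq j},G_{<i},O)\\
&\leq\zeta(j+1,i-1)-\zeta(j,i),
\end{align*}
where we dropped $Y_j$ from the conditioning of the first term. Sum over $j$ and $i$. Every positive term cancels unless its first index is $n+1$ or its second index is $0$. As $\zeta\geq0$,
\begin{align}
\sum_{j\in[n]}H(G|Y_{\geq j},O)\leq\sum_{j\in[n]}\zeta(j,0)+\sum_{i\in[s]}\zeta(n+1,i-1).
\label{eq:tele}
\end{align}
Since $Z_j$ is a function of $(G,D)$,
\begin{align*}
H(G|Y_{\geq j},O)&=\zeta(j,0)+H(G|Y_{\geq j},Z_j,O)\\
&\geq\zeta(j,0)+H(G|Z_j,O)-H(Y_{\geq j}|Z_j,O).
\end{align*}
User $j$ decodes $F_1$ from each of the $\alpha(n-j+1)$ transmissions $X$ in $Y_{\geq j}$, so $H(X|Z_j,O)\leq H(X|Z_j,F_1)\leq\Rsf-H(F_1|Z_j)$. Substituting in~\eqref{eq:tele},
\begin{multline}
\alpha\sum_{j\in[n]}(n-j+1)\big(\Rsf-H(F_1|Z_j)\big)\\
\geq\sum_{j\in[n]}H(G|Z_j,O)-\sum_{i\in[s]}H(Z_{n+i}|G_{<i},O).
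\label{eq:step1}
\end{multline}

\emph{Step 2: removing the genie.} For $j\in[n]$,
\begin{align*}
H(G|Z_j,O)&=\alpha s-H(Z_j|D)-H(\Gamma|Z_j,D)\\
&\geq\alpha s-H(Z_j|D)-\tfrac1\Bsf\big|\{e\in\Gamma:j\notin S_e\}\big|.
\end{align*}
For $i\in[s]$, the symbols of $\Gamma_{\geq i}$ held by user $n+i$ are determined by $Z_{n+i}$ and are independent of $(G_{<i},D)$. Hence
\begin{multline*}
H(Z_{n+i}|G_{<i},O)\leq H(Z_{n+i}|G_{<i},D)\\
-\tfrac1\Bsf\big|\{e\in\Gamma_{\geq i}:n+i\in S_e\}\big|.
\end{multline*}
In units of $1/\Bsf$, a symbol $e\in\Gamma_i$ therefore contributes
\[
-\big(n-|S_e\cap[n]|\big)+|S_e\cap[n+1:n+i]|=|S_e\cap[n+i]|-n
\]
to the right side of~\eqref{eq:step1}. By~\eqref{eq:genie}, that side is at least
\begin{align}
\alpha ns-\sum_{j\in[n]}H(Z_j|D)-\sum_{i\in[s]}H(Z_{n+i}|G_{<i},D)+\Delta,
\label{eq:step2}
\end{align}
where $\Delta:=\frac1\Bsf\sum_{i\in[s]}\sum_{e\in G_i}(|S_e\cap[n+i]|-n)^+$.

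\emph{Step 3: the average gain.} Let $S$ be a uniform $j$-subset of $[\Asf]$, with elements $P_1<\cdots<P_j$. The $j+1$ gaps that they define are exchangeable, so $\EE P_\ell=\ell(\Asf+1)/(j+1)$. The number $(|S\cap[n+i]|-n)^+$ counts the indices $\ell>n$ with $P_\ell\leq n+i$. It is zero if $j\leq n$. For $j>n$,
\begin{multline*}
\EE\sum_{i\in[s]}\big(|S\cap[n+i]|-n\big)^+=\sum_{\ell=n+1}^{j}\EE[\Asf+1-P_\ell]\\
=\frac{\Asf+1}{j+1}\binom{j-n+1}{2}=\binom{n+1}{2}\psi_n(j),
\end{multline*}
by~\eqref{eq:psi}. Each of the $\Nsf\Bsf$ symbols falls in $G_i$ with probability $\alpha/\Nsf$, independently of the choice and order of the users. Therefore
\begin{align}
\avg\Delta=\alpha\binom{n+1}{2}\EE\,\psi_n(J').
\label{eq:step3}
\end{align}

\emph{Step 4: the memory terms.} Let $\delta_m:=\avg I(Z_k;F_m|F_{<m})$, which does not depend on $k$. Then $\sum_m\delta_m\leq\Msf$. The files are independent, so $\delta_m=\avg I(Z_k,F_{<m};F_m)$, and by symmetry $\delta_m$ is non-decreasing in $m$. Also $\avg H(F_1|Z_k)=1-\delta_1$ and $\avg H(Z_k|F_{\leq m})=\sum_{m'>m}\delta_{m'}$. Averaging~\eqref{eq:step1} and using~\eqref{eq:step2} and~\eqref{eq:step3},
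\begin{align}
\alpha\binom{n+1}{2}\big(\Rsf-1-\EE\,\psi_n(J')\big)\geq\alpha ns-\sum_{m\in[\Nsf]}\kappa_m\delta_m.
\label{eq:step4}
\end{align}
Here $\kappa_1=\alpha\binom{n+1}2$, $\kappa_m=0$ for $2\leq m\leq\beta$, and $\kappa_m=n+i$ if file $m$ is in $G_i$. The mean of the $\kappa_m$ is $\bar\kappa=\alpha\binom{\Asf+1}{2}/\Nsf$. We claim that
\[
\sum_m(\kappa_m-\bar\kappa)\delta_m=\sum_{m\geq2}(\kappa_m-\bar\kappa)(\delta_m-\delta_1)\leq0.
\]
In the file-wise case, this holds because all $\delta_m$ are equal. Otherwise, the choice of $\alpha$ gives $\kappa_m\leq\Asf\leq\bar\kappa$ for $m\geq2$, while $\delta_m\geq\delta_1$. Hence $\sum_m\kappa_m\delta_m\leq\bar\kappa\Msf=\alpha\binom{\Asf+1}2\mu$, and~\eqref{eq:step4} becomes
\[
\Rsf-\EE\,\psi_n(J')\geq1+\frac{2ns-(\Asf+1)\Asf\mu}{n(n+1)}=L_n(\Asf\mu),
\]
by~\eqref{eq:L}. This is~\eqref{eq:goal}.

\smallskip\noindent\textbf{Case 2: $n=1$, and the scheme is file-wise or $\Nsf\geq\Asf(\Asf+1)/2$.}
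We use the argument for~\cite[Theorem~2]{YMAfactor2}, conditioned on the uncoded symbols. Let user $i$ request $F_i$, for $i\in[\rsf]$. By decodability,
\[
H(X|Z_{<i},F_{<i})\geq H(F_i|Z_{\leq i},F_{<i})+H(X|Z_{\leq i},F_{\leq i}),
\]
and so $\Rsf\geq\sum_{i\in[\rsf]}H(F_i|Z_{\leq i},F_{<i})$. Let $Q_i$ be the symbols held by at least one of the users $1,\ldots,i$. They are determined by $Z_{\leq i}$, and the files remain independent given $Q_i$. Hence
\[
H(F_i|Z_{\leq i},F_{<i})=H(F_i|Q_i)-I(Z_{\leq i};F_i|Q_i,F_{<i}).
\]
The average of $H(F_i|Q_i)$ is $\EE\binom{\Asf-J'}{i}/\binom\Asf i$. Define
\[
p(i,m):=\tfrac1i\avg H(Z_{\leq i}|Q_i,F_{\leq m}),
\]
and $\epsilon_i:=p(i,i-1)-p(i,i)$. By~\eqref{eq:c},
\begin{align}
\Rsf\geq\EE c_{J'}-\sum_{i\in[\rsf]}i\,\epsilon_i.
\label{eq:acyclic}
\end{align}
Han's inequality, followed by dropping symbols from the conditioning, gives $p(i+1,m)\leq p(i,m)$. As in Step 4, the differences $p(i,m-1)-p(i,m)$ are non-decreasing in $m$. Since $p(i,\Nsf)=0$,
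\begin{align}
\epsilon_i\leq\frac{p(i,i-1)}{\Nsf-i+1}.
\label{eq:eps}
\end{align}
We claim that
\begin{align}
\sum_{i\in[\rsf]}i\,\epsilon_i\leq\binom{\rsf+1}{2}\frac{p(1,0)}{\Nsf}.
\label{eq:claim}
\end{align}
For a file-wise scheme, the differences do not depend on $m$. Then $\epsilon_i=p(i,0)/\Nsf\leq p(1,0)/\Nsf$, which gives~\eqref{eq:claim}.

Otherwise $\rsf=\Asf$. Let $b_\ell:=\sum_{i=\ell}^\Asf i$, so that $\Nsf\geq b_1$. We show by downward induction on $\ell$ that
\[
\sum_{i=\ell}^{\Asf}i\,\epsilon_i\leq\frac{b_\ell\;p(\ell,\ell-1)}{\Nsf-\ell+1}.
\]
For $\ell=\Asf$ this is~\eqref{eq:eps}. For $\ell<\Asf$, the induction hypothesis and $p(\ell+1,\ell)\leq p(\ell,\ell)$ bound the sum by
\[
\ell\,\epsilon_\ell+\frac{b_{\ell+1}}{\Nsf-\ell}\big(p(\ell,\ell-1)-\epsilon_\ell\big).
\]
This is non-decreasing in $\epsilon_\ell$, because $b_{\ell+1}\leq b_1-\ell\leq\Nsf-\ell$. Inserting~\eqref{eq:eps} completes the step. The case $\ell=1$ is~\eqref{eq:claim}.

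Finally, $p(1,0)=\avg[H(Z_1)-H(Q_1)]\leq\Msf-\frac\Nsf\Asf\EE J'$, and $L_1(x)=\rsf-\binom{\rsf+1}2\frac x\Asf$. So~\eqref{eq:acyclic} and~\eqref{eq:claim} give
\[
\Rsf\geq L_1(\Asf\mu)+\EE\big[c_{J'}-L_1(J')\big].
\]
Since $c_0=L_1(0)$, this is~\eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:opt}}
Achievability is Theorem~\ref{thm:ach}. If $\tau\in[n-1,n]$, then for every integer $j\in[0:\Asf]$,
\[
\hat c\big(\max(j,\tau)\big)=L_n\big(\max(j,\tau)\big)+\psi_n(j).
\]
By~\eqref{eq:level}, $\Rwf$ thus equals the right side of~\eqref{eq:conv}. That side is continuous in $(\Msf,\Usf)$, so~\eqref{eq:conv} passes to the closure of the attained triples. It remains to choose $n$ so that Theorem~\ref{thm:conv} applies.

If $\tau\leq1$, take $n=1$. Otherwise take $n=\min(\lfloor\tau\rfloor+1,\Asf)$. In (I), $\Nsf\geq\Asf-\lfloor\tau\rfloor$ gives $\Nsf>\Asf-n$. In (II) we have $n\geq\Asf/2$ and $\Nsf>\Asf^2/2$, so
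\begin{align}
(\Asf-n)\Big\lceil\frac{2\Nsf}{\Asf+1}\Big\rceil\leq\frac\Asf2\cdot\frac{2\Nsf+\Asf}{\Asf+1}<\Nsf.
\label{eq:half}
\end{align}

\subsection{Proof of Corollary~\ref{cor:threshold}}
The condition $\Usf\leq\Asf\Msf/\Ksf$ means $\Ksf\lambda\leq t$. Theorem~\ref{thm:conv} applies with $n=t$; for $\Rsf^\star$ and $t\geq\Asf/2$, use~\eqref{eq:half}. It gives $\Rsf\geq c_t+\EE\,\psi_t(J)$. If $\Ksf\lambda>t$, then $\Pr(J>t)>0$ because $t<\Asf$, and the bound exceeds $c_t$ by~\eqref{eq:psi}. If $\Ksf\lambda\leq t$, then $J\leq t$, so $t$ solves~\eqref{eq:level} and $\Rwf=c_t$.

\subsection{Proof of Corollary~\ref{cor:genie}}
The scheme of Theorem~\ref{thm:ach} is still allowed. Every entropy inequality in the proof of~\eqref{eq:goal} involves the caches of a single active set, and uses symmetry only under relabeling of its users and of the files. So~\eqref{eq:goal} holds when the caches depend on $\Ic$. Lemma~\ref{lem:convex} needs only that the sets $\Uc_k$ do not.

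\subsection{Proof of Corollary~\ref{cor:scaling}}
By Theorem~\ref{thm:opt}(I), all loads in~\eqref{eq:scaling} are given by $\Rwf$. Let $t:=\Asf\mu$, $\sigma^2:=\Asf\mu(1-\mu)(1-\rho)$ and $\tilde J:=\max(J,\tau)$. Then $\EE\tilde J=t=\Asf\lambda+\nu\sigma$.

The variable $J$ is a mixture of at most two hypergeometric variables. Their means are within $1$ of $\Asf\lambda$, and their variances are $(1+o(1))\sigma^2$. A standardized hypergeometric variable is asymptotically normal when its variance diverges~\cite{LC}, so $\xi_\Asf:=(J-\Asf\lambda)/\sigma$ converges in distribution to $\xi$. Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives
\begin{align}
\Pr\big(|J-\Asf\lambda|>x+1\big)\leq2e^{-2x^2/\Asf},\quad x\geq0,
\label{eq:tail}
\end{align}
so the variables $\xi_\Asf^2$ are uniformly integrable.

By~\eqref{eq:level}, $z_\Asf:=(\tau-\Asf\lambda)/\sigma$ satisfies $\EE(z_\Asf-\xi_\Asf)^+=\nu$. The non-decreasing functions $y\mapsto\EE(y-\xi_\Asf)^+$ converge pointwise to the strictly increasing function $y\mapsto\EE(y-\xi)^+$. Hence $z_\Asf\to z$, and $\Var[\tilde J]/\sigma^2\to\Var[\max(\xi,z)]$.

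Let $c(x):=\frac{\Asf-x}{x+1}$, which agrees with $\hat c$ at the integers. Since $\EE\tilde J=t$,
\[
\EE\,c(\tilde J)-c(t)=\frac{\Asf+1}{(t+1)^2}\,\EE\frac{(\tilde J-t)^2}{\tilde J+1}.
\]
By~\eqref{eq:tail}, $|\tilde J-t|\leq\Asf^{2/3}$ except with a probability smaller than any power of $1/\Asf$. In that range $c''=O(\Asf^{-2})$, so $\hat c-c=O(\Asf^{-2})$; everywhere, $0\leq c\leq\hat c\leq\Asf$. As $\sigma^2/\Asf^2$ is of order $1/\Asf$,
\[
\Rwf(\Msf,\Usf)-\hat c(t)=\frac{\sigma^2}{\Asf^2\mu^3}\Big(\Var\big[\max(\xi,z)\big]+o(1)\Big).
\]
For $\Usf=\Msf$, the same computation with $\tilde J=J$ gives this expression with the variance replaced by $1$. Since $\Rwf(\Msf,0)=\hat c(t)$, the ratio of the two is~\eqref{eq:scaling}.

\begin{thebibliography}{99}
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

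\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.

\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{YMAfactor2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019; arXiv:1702.04563.

\bibitem{MT2022} Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE ISIT}, 2022; arXiv:2202.01299.

\bibitem{MT2024} Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users, with and without demand privacy against colluding users,'' arXiv:2401.06894, 2024.

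\bibitem{T1} D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.

\bibitem{T2} D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.

\bibitem{ZT} K.~Zhang and C.~Tian, ``Fundamental limits of coded caching: From uncoded prefetching to coded prefetching,'' arXiv:1704.07901, 2017.

\bibitem{WU} Y.-P. Wei and S.~Ulukus, ``Novel decentralized coded caching through coded prefetching,'' arXiv:1806.09619, 2018.

\bibitem{RMM} H.~Reisizadeh, M.~A. Maddah-Ali, and S.~Mohajer, ``Subspace coding for coded caching: Decentralized and centralized placements meet for three users,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{EM} M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

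\bibitem{DLW} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911, 2020.

\bibitem{DW} I.~Duursma and H.-P. Wang, ``Multilinear algebra for minimum storage regenerating codes,'' arXiv:2006.16998, 2020.

\bibitem{FH} W.~Fulton and J.~Harris, \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{WSJTC} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, 2021.

\bibitem{LC} S.~N. Lahiri and A.~Chatterjee, ``A Berry--Esseen theorem for hypergeometric probabilities under minimal conditions,'' \emph{Proc. Amer. Math. Soc.}, vol.~135, no.~5, 2007.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, 1963.
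\end{thebibliography}

\end{document}
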